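\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dist}[1]{\langle #1\rangle}

\title{The Remainder in a Simple Search Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A prize is hidden in one of finitely many boxes according to a known positive, nonuniform density $p$, and the boxes are opened in order of decreasing probability. Buck and Wiedemann found the leading term of the expected work for the $k$th Cartesian power of $p$. This paper determines what follows the leading term, for the mean and for every moment of nonzero order greater than $-1$. Let $d+1$ be the rank of the group generated by the logarithms of the ratios of the probabilities. If $d=0$ there is a complete expansion in powers of $1/k$. If $d\geq1$ the remainder after $d$ correction terms is asymptotic to an explicit theta series, with no Diophantine hypothesis on $p$. In this case no expansion in powers of $1/k$ has relative error $o(k^{-d})$, and for $0<\beta\leq d$ we characterize the densities for which ours has relative error $O(k^{-\beta})$.
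\end{abstract}
\maketitle

\section{A Finer Problem}\label{sec:1}

One of $N$ boxes holds a prize, box $j$ holding it with known probability $p(j)>0$. You go through the boxes from the most likely to the least likely and stop at the prize. Let $G$ be the number of boxes you open, and put
$$
W_\rho(p)=\E\, G^\rho .
$$
The mean $W_1$ is the \emph{ideal work} of Buck and Wiedemann \cite{BW}, also known as the guessing entropy \cite{Massey}. Now label the boxes by strings of $k$ letters, and draw the letters of the winning string independently from $p$. How accurately can the work be predicted for this Cartesian power $p^{\times k}$?

Throughout, $p$ is not uniform, $\rho>-1$ and $\rho\neq0$. Write
$$
r=1+\rho,\qquad s=\frac1r,\qquad \|p\|_s=\Big(\sum_j p(j)^s\Big)^{r},\qquad q(j)=\frac{p(j)^s}{\|p\|_s^s}.
$$
Let $\ell(j)=-\log p(j)$ have mean $\mu$, variance $v>0$ and cumulants $\kappa_3,\kappa_4,\ldots$ under the density $q$, and set
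\begin{equation}\label{eq:A}
A_k=\frac{r^{\rho-1/2}\,\|p\|_s^k}{(2\pi kv)^{\rho/2}}.
\end{equation}
The differences $\ell(j)-\ell(1)$ generate a free abelian subgroup of $\R$. Call its rank $d+1$, so that $0\leq d\leq N-2$, and choose a basis
$$
b,\ b\alpha_1,\ \ldots,\ b\alpha_d\qquad(b>0).
$$
The \emph{lattice case} is $d=0$. The main result of \cite{BW}, Theorem 9 there, says that $W_1(p^{\times k})/A_k$ tends to $\frac b4\coth\frac b4$ in the lattice case and to $1$ otherwise. It gives no rate.

Our main result, Theorem~\ref{thm:main}, gives a complete expansion in the lattice case. For every non-lattice $p$ it gives
$$
\frac{W_\rho(p^{\times k})}{A_k}=1+\sum_{j=1}^d\frac{a_j}{k^j}+(1+o(1))\,\frac{\rho b^2}{4\pi^2r}\sum_{n\geq1}\sum_{m\in\Z^d}\frac{e^{-kQ(m-n\alpha)}}{n^2},
$$
with explicit constants $a_j$ and an explicit positive definite form $Q$. The double sum tends to zero, but never faster than $k^{-d}$.

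The exponential factor in \eqref{eq:A} is due to Ar{\i}kan \cite{Arikan} for $\rho>0$, and negative $\rho$ is treated in \cite{PS}. Sharper bounds are in \cite{SV}, and approximations by tilting are in \cite{Beirami}. The contribution here lies beyond the leading term. The closest precedent is the work of Dolgopyat and Fernando \cite{DF} on the distribution function of a sum of finitely valued variables. For typical parameters they trace the Edgeworth error to near-resonances of the characteristic function, and they describe its law by a random lattice. We borrow both ideas. In the search problem the resonances turn out to contribute with one sign, and this allows an asymptotic formula for each individual $p$. Rational approximation of ratios of log-probabilities also controls the error terms for digital trees \cite{FRV}.

Estimates refer to $k\to\infty$. The positive constants $c$ and $C$, and the implied constants, may depend on $p$, $\rho$, the basis and other fixed parameters.

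\section{A Smoothed Walk}\label{sec:2}

As in \cite{BW}, the first step is to tilt. Let $S_k$ be the sum of $k$ independent copies of $\ell-\mu$ under $q$. Adding an independent exponential variable of mean $1/s$ produces the density
\begin{equation}\label{eq:f}
f_k(x)=\E\big[se^{-s(x-S_k)};\ S_k\leq x\big].
\end{equation}
Put $\sigma=\sqrt{kv}$ and $F_k(y)=\sigma f_k(\sigma y)$. Let $\gamma$ be the standard normal density, and let $I=\int\gamma^r=r^{-1/2}(2\pi)^{-\rho/2}$.

\begin{lemma}\label{lem:walk}
$\displaystyle \frac{W_\rho(p^{\times k})}{A_k}=\frac1I\int F_k(y)^r\,dy+O(e^{-ck})$.
\end{lemma}

\begin{proof}
List the values of $p^{\times k}$, with multiplicity, as $p_1\geq p_2\geq\cdots$. Let $\mathcal N(x)$ count those which are at least $e^{-x}$. The $j$th box has tilted probability $p_j^s\|p\|_s^{-sk}$, and on it $S_k=-\log p_j-k\mu$. Hence
$$
f_k(x-k\mu)=s\|p\|_s^{-sk}e^{-sx}\mathcal N(x).
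$$
Since $sr=1$, it follows that
\begin{equation}\label{eq:exact}
\frac{A_k}{I}\int F_k^r=r^\rho\|p\|_s^k\int f_k^r=\frac1r\int\mathcal N(x)^re^{-x}dx=\sum_jp_j\frac{j^r-(j-1)^r}{r}.
\end{equation}
The last sum is $W_\rho(p^{\times k})+O(\sum_j p_jj^{\rho-1})$. Choose $\rho'$ with $\max(-1,\rho-1)<\rho'<\rho$ and let $s'=1/(1+\rho')$. From $jp_j^{s'}\leq\sum_np_n^{s'}$ we get $p_j\leq\|p\|_{s'}^kj^{-1-\rho'}$, so the error is $O(\|p\|_{s'}^k)$. Finally $\|p\|_{s'}<\|p\|_s$, because $s'>s$ and $N\geq2$.
\end{proof}

For $\rho=1$, Plancherel's theorem turns \eqref{eq:exact} into the identity
$$
W_1(p^{\times k})=\frac12+\frac{\|p\|_{1/2}^k}{\pi}\int\frac{|\E_qe^{it\ell}|^{2k}}{1+4t^2}\,dt .
$$
Thus every return of the characteristic function to modulus nearly $1$ adds to the work. Our task is to total these returns, and to do so for other $\rho$ as well, where Plancherel's theorem does not apply directly.

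First we dispose of the tails. Fix an integer $B\geq1$. By \eqref{eq:f}, $f_k(x)\leq s\Pr(|S_k|\geq|x|/2)+se^{-s|x|/2}$, so Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
F_k(y)\leq C\sigma\big(e^{-cy^2}+e^{-c\sigma|y|}\big).
\end{equation}
Let $Y=a\sqrt{\log k}$, where the constant $a$ is so large that $ra^2>2B$ and that the $r$th power of this bound has integral $O(k^{-B})$ over $|y|\geq Y-1$. Fix a smooth function $0\leq\chi_0\leq1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and put $\chi(y)=\chi_0(y/Y)$. Then
\begin{equation}\label{eq:cut}
\int F_k^r=\int\chi F_k^r+O(k^{-B}).
\end{equation}
We call $[-3Y,3Y]$ the \emph{window}. Since $\gamma(3Y)$ is a constant times a power of $k$, we can fix an integer $J\geq2B$ with
\begin{equation}\label{eq:J}
\sigma k^{-J/2}/\gamma(3Y)=O(k^{-B}).
\end{equation}

Next we describe the smooth part of $F_k$. Let
$$
K(z)=\frac{s}{s-z}\quad(d\geq1),\qquad K(z)=\frac{1-e^{-sb}}{1-e^{(z-s)b}}\quad(d=0).
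$$

\begin{definition}\label{def:a}
Expand
$$
K\Big(\frac{\epsilon z}{\sqrt v}\Big)\exp\Big(\sum_{j\geq3}\frac{\kappa_j\epsilon^{j-2}z^j}{j!\,v^{j/2}}\Big)
$$
in powers of $\epsilon$, and replace each $z^n$ by the Hermite polynomial $\He_n=(-1)^n\gamma^{(n)}/\gamma$. Call the result $1+\sum_{n\geq1}\epsilon^ne_n(y)$. Then $a_j$ is the coefficient of $\epsilon^{2j}$ in the formal series
$$
\frac1I\int\gamma(y)^r\Big(1+\sum_{n\geq1}\epsilon^ne_n(y)\Big)^rdy .
$$
\end{definition}

For example, $a_1$ is the mean of $re_2+\frac12r\rho e_1^2$ under the centered normal law of variance $s$. This works out to
$$
a_1=\frac{\rho^2\kappa_4}{8rv^2}+\frac{\rho(1-\rho)\kappa_3^2}{12rv^3}-\frac{\rho\,(\log K)''(0)}{2v}.
$$
Put $H_0=1+\sum_{n=1}^Jk^{-n/2}e_n$. This tends to $1$ uniformly on the window, so for large $k$ we may define $w=\chi\,(\gamma H_0)^r$. The next calculation follows the one made by Bobkov and Marsiglietti \cite[Section 5]{BM} for sums with bounded densities.

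\begin{lemma}\label{lem:smooth}
We have $0\leq w\leq C\gamma^r$, each derivative of $w$ has $L^1$ norm $O(1)$, and
$$
\frac1I\int w=1+\sum_{j=1}^{B-1}\frac{a_j}{k^j}+O(k^{-B}).
$$
\end{lemma}

\begin{proof}
The first two claims hold because $\chi$, $H_0^r$ and each of their derivatives are bounded on the window. There Taylor's theorem expands $H_0^r$ in the powers $k^{-n/2}$, $n<2B$, with polynomial coefficients and remainder $O(k^{-B}(1+|y|)^C)$. Integrate against $\chi\gamma^r$. Removing $\chi$ from each term costs $O(k^{-B})$, since $ra^2>2B$. The polynomial $e_n$ has the parity of $n$, and hence so does the coefficient of $k^{-n/2}$. The odd terms therefore vanish, and the even ones give the $a_j$.
\end{proof}

\section{The Connection With Rational Approximation}\label{sec:3}

In this section and the next, $d\geq1$. Put $\alpha=(\alpha_1,\ldots,\alpha_d)$ and $\omega=b(1,\alpha)$, and write
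$$
\ell(j)-\ell(1)=\omega\cdot\nu(j),\qquad \nu(j)\in\Z^{d+1}.
$$
The vectors $\nu(j)$ generate $\Z^{d+1}$, and $\nu(1)=0$. Therefore $V(\theta)=\mathrm{Var}_q(\theta\cdot\nu)$ is a positive definite form on $\R^{d+1}$, with $V(\omega)=v$.

\begin{definition}\label{def:theta}
For $z\in\R^d$ let $Q(z)=\min_{t\in\R}V\big(2\pi(0,z)-t\omega\big)$, and let
$$
\Theta(k)=\sum_{n\geq1}\sum_{m\in\Z^d}\frac{e^{-kQ(m-n\alpha)}}{n^2}.
$$
\end{definition}

The quadratic form $Q$ is positive definite, since no nonzero $(0,z)$ is a multiple of $\omega$. So $\sum_me^{-Q(m-x)/2}$ is bounded in $x$. As $n\alpha\notin\Z^d$ for $n\geq1$, dominated convergence shows that $\Theta(k)$ decreases to zero. By monotonicity it will not matter in this section whether $k$ is real or integral.

Let $\dist{x}=\min_m\sqrt{Q(m-x)}$, which is comparable to the ordinary distance from $x$ to $\Z^d$. Let $T(\epsilon)$ be the least $n\geq1$ with $\dist{n\alpha}\leq\epsilon$. Then $T(\epsilon)\to\infty$ as $\epsilon\to0$, while Dirichlet's theorem gives
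\begin{equation}\label{eq:dirichlet}
T(\epsilon)\leq C\epsilon^{-d}\qquad(\epsilon\leq1).
\end{equation}
Let $U(\epsilon)$ be the sum of $n^{-2}$ over the pairs $(n,m)$ with $n\geq1$ and $Q(m-n\alpha)\leq\epsilon^2$.

\begin{lemma}\label{lem:U}
For small $\epsilon$, $U(\epsilon)\leq CT(\epsilon)^{-2}$.
\end{lemma}

\begin{proof}
For small $\epsilon$ each $n$ occurs with at most one $m$. Cover the ellipsoid $Q\leq\epsilon^2$ by a bounded number of sets of diameter at most $\epsilon$ in the norm $\sqrt Q$. If $m-n\alpha$ and $m'-n'\alpha$ fall in the same set then $\dist{(n-n')\alpha}\leq\epsilon$. So the values of $n$ belonging to one set are at least $T(\epsilon)$, and are at least $T(\epsilon)$ apart. They contribute at most $\frac{\pi^2}{6}T(\epsilon)^{-2}$.
\end{proof}

\begin{theorem}\label{thm:size}
For every non-lattice $p$ the following hold.
\begin{enumerate}
\item $\Theta(k)\geq ck^{-d}$ for $k\geq1$.
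\item For $\beta>0$ and $\eta\geq0$, we have $\Theta(k)=O(k^{-\beta}(\log k)^{2\eta})$ if and only if $\inf_{n\geq2}n(\log n)^\eta\dist{n\alpha}^\beta>0$.
\item There are no real $\beta,\eta$ and $c>0$ for which $\Theta(k)\sim ck^{-\beta}(\log k)^\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
A single term of the series shows that
\begin{equation}\label{eq:oneterm}
\Theta(k)\geq e^{-1}T(k^{-1/2})^{-2},
\end{equation}
and the first part follows from \eqref{eq:dirichlet}.

Both conditions in the second part are equivalent to
\begin{equation}\label{eq:T}
T(\epsilon)\geq c\,\epsilon^{-\beta}(\log(1/\epsilon))^{-\eta}\quad\text{for small }\epsilon.
\end{equation}
Indeed, if the infimum is positive, take $n=T(\epsilon)$ and note that $\log n\leq C\log(1/\epsilon)$ by \eqref{eq:dirichlet}. Conversely, suppose \eqref{eq:T} holds and $\epsilon=\dist{n\alpha}$ is small. Then $n\geq T(\epsilon)$ gives first $\log(1/\epsilon)\leq C\log n$, and then $n(\log n)^\eta\epsilon^\beta\geq c$. The bound on $\Theta$ implies \eqref{eq:T} by \eqref{eq:oneterm}. For the remaining implication use
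$$
\Theta(k)=\int_0^\infty e^{-x}U\big(\sqrt{x/k}\big)\,dx .
$$
The range $x>\log^2k$ contributes at most $2e^{-(\log k)^2/2}\Theta(k/2)$. On the rest, Lemma~\ref{lem:U} and \eqref{eq:T} give
$$
U\big(\sqrt{x/k}\big)\leq U\big(\sqrt{(1+x)/k}\big)\leq C(1+x)^\beta k^{-\beta}(\log k)^{2\eta},
$$
and integration finishes the second part.

Suppose the third part fails, necessarily with $\beta\geq0$. The function $\Theta$ is the Laplace transform of the measure with distribution function $U(\sqrt x)$. By Karamata's Tauberian theorem \cite[XIII.5]{Feller}, $U(\sqrt x)$ is asymptotic to a positive constant times $x^\beta(\log(1/x))^\eta$ as $x\to0$. Since $U$ is monotone, its jump at $\epsilon$ is then $o(U(\epsilon))$. But take $n=T(\epsilon')$ with $\epsilon'$ small, and put $\epsilon=\dist{n\alpha}\leq\epsilon'$. Then $T(\epsilon)=n$, and the jump at $\epsilon$ is at least $n^{-2}\geq U(\epsilon)/C$. This is a contradiction.
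\end{proof}

To describe the typical size of $\Theta$, let $L$ be a random lattice of covolume one in $\R\times\R^d$, distributed according to the $SL_{d+1}(\R)$-invariant probability measure. Define
$$
X_d=\sum_{(x,y)\in L,\ x>0}\frac{e^{-|y|^2}}{x^2}.
$$
For almost every $p$ on $N\geq3$ boxes we have $d=N-2$. We then take as basis the numbers $\ell(j)-\ell(1)$, $2\leq j\leq N$, changing all their signs if needed to make $b>0$.

\begin{theorem}\label{thm:random}
Let $N\geq3$ and $d=N-2$. For almost every $p$, the bound $\Theta(k)=O(k^{-d}(\log k)^\eta)$ holds exactly when $\eta>2$. If $p$ is random, with an absolutely continuous law on the simplex, then $(\det Q)\,k^d\Theta(k)$ converges in distribution to $X_d$, which is almost surely finite.
\end{theorem}

\begin{proof}
On each of the sets $p(1)>p(2)$ and $p(1)<p(2)$, the pair $(b,\alpha)$ is a smooth system of coordinates, and the formula for $Q$ is continuous in it. Khintchine's theorem \cite{Schmidt} says that, for decreasing $\psi$, the inequality $\dist{n\alpha}<\psi(n)$ has infinitely many solutions for almost all or almost no $\alpha$, according as $\sum\psi(n)^d$ diverges or converges. With Theorem~\ref{thm:size}(2) this proves the first claim.

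For the second, condition on which of the two sets contains $p$ and on $b$, and approximate by mixtures in total variation. We may thus assume that $b$ is fixed and that $\alpha$ has a bounded density, compactly supported inside a unit cube with integer vertices. Then $Q(y)\geq c|y|^2$ uniformly. We have
\begin{equation}\label{eq:latticesum}
k^d\Theta(k)=\sum_{(x,y)\in L_k,\ x>0}\frac{e^{-Q(y)}}{x^2},\qquad L_k=\big\{\big(k^{-d/2}n,\ k^{1/2}(m-n\alpha)\big)\big\},
\end{equation}
where $(n,m)$ runs through $\Z\times\Z^d$. The equidistribution theorem for expanding horospheres (\cite[Theorem 4]{Marklof}, applied to the dual lattices) says that $(\alpha,L_k)$ converges in distribution to $(\alpha,L)$, with $L$ independent of $\alpha$. If a continuous cutoff, compactly supported in $x>0$, is inserted in the sum \eqref{eq:latticesum}, the result is a continuous function of $\alpha$ and the lattice. It therefore converges in distribution.

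To remove the cutoff, let $g(x,y)\geq0$ be nonincreasing in $x>0$. Then
$$
\E\sum_{x>0}g(x,y)\leq C\iint_{x>0}g ,
$$
whether the sum is over $L_k$ or over $L$. For $L$ this is Siegel's mean value formula \cite{Siegel}. For $L_k$, integration over the unit cube bounds the left side by $Ck^{-d/2}\sum_{n\geq1}\int g(k^{-d/2}n,y)\,dy$, and monotonicity does the rest.

In particular, with probability $1-O(\epsilon)$ no lattice point has $0<x\leq\epsilon e^{-|y|}$. Take a cutoff with values in $[0,1]$ which equals $1$ for $\epsilon e^{-R}\leq x\leq R$, $|y|\leq R$. On this event the omitted part of the sum is at most the sum of
$$
g(x,y)=e^{-c|y|^2}\Big(\max(x,R)^{-2}+\mathbf 1_{|y|>R}\max(x,\epsilon e^{-|y|})^{-2}\Big),
$$
whose integral tends to zero as $R\to\infty$. Letting $R\to\infty$ and then $\epsilon\to0$, we see that \eqref{eq:latticesum} converges in distribution to the same sum over $L$, and that this sum is almost surely finite. Finally write $Q(y)=|My|^2$ with $\det M>0$. The map $(x,y)\mapsto(x/\det M,My)$ preserves the law of $L$, and it turns $\det Q$ times the sum into $X_d$.
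\end{proof}

\section{A Sum Of Waves}\label{sec:4}

We now show that $F_k$ is a Gaussian multiplied by a sum of waves, one for each good rational approximation to $\alpha$. Let $\bar\nu=\E_q\nu$ and $\Phi(\theta)=\E_qe^{i\theta\cdot(\nu-\bar\nu)}$. Then
$$
\hat f_k(t)=\int e^{itx}f_k(x)\,dx=\frac{s}{s-it}\,\Phi(t\omega)^k .
$$
For $\lambda\in\Z^{d+1}$ we have $\Phi(\theta+2\pi\lambda)=e^{-2\pi i\lambda\cdot\bar\nu}\Phi(\theta)$. Also $|\Phi|=1$ only on $2\pi\Z^{d+1}$, because the $\nu(j)$ include $0$ and generate $\Z^{d+1}$. Taylor's theorem and compactness therefore give
\begin{equation}\label{eq:decay}
|\Phi(\theta)|\leq\exp\Big(-c\min_\lambda V(\theta-2\pi\lambda)\Big).
\end{equation}

For $\lambda=(n,m)$ write $2\pi\lambda=t_\lambda\omega+\theta_\lambda$, with $\theta_\lambda$ orthogonal to $\omega$ for the form $V$, and put $Q_\lambda=Q(m-n\alpha)$. Since $2\pi\lambda=(2\pi n/b)\omega+2\pi(0,m-n\alpha)$, we have
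\begin{equation}\label{eq:pyth}
t_\lambda=\frac{2\pi n}{b}+O\big(\sqrt{Q_\lambda}\big),\qquad V(t\omega-2\pi\lambda)=v(t-t_\lambda)^2+Q_\lambda .
\end{equation}
Let $\Lambda_k=\{\lambda: kQ_\lambda\leq\log^2k\}$, a set which contains $0$. For large $k$, distinct members of $\Lambda_k$ have distinct first coordinates, and these differ by at least $T(2k^{-1/2}\log k)\to\infty$. In particular the frequencies $t_\lambda$, $\lambda\in\Lambda_k$, are at least $1$ apart. Define
$$
c_\lambda=\frac{s}{s-it_\lambda}\,e^{-2\pi ik\lambda\cdot\bar\nu}\,e^{-kQ_\lambda/2},\qquad \mathcal E_k=\sum_{\lambda\in\Lambda_k\setminus\{0\}}|c_\lambda|^2 .
$$
Uniformly in this sum, $|c_\lambda|^2\sim(sb/2\pi n)^2e^{-kQ_\lambda}$. The terms of $\Theta(k)$ outside $\Lambda_k$ total $O(e^{-(\log k)^2/2})$, which is $o(\Theta(k))$ by Theorem~\ref{thm:size}(1). Counting both signs of $n$, we obtain
\begin{equation}\label{eq:energy}
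\mathcal E_k\sim\frac{s^2b^2}{2\pi^2}\,\Theta(k).
\end{equation}

\begin{lemma}\label{lem:waves}
There are polynomials $H_\lambda$, $\lambda\in\Lambda_k$, depending on $k$ and of degree at most $3J$, with $H_0$ as in Section~\ref{sec:2}, such that the coefficients of $H_\lambda-1$ are $O(k^{-1/2}\log^3k)$ uniformly in $\lambda$, and
$$
\Big\|F_k(y)-\gamma(y)\sum_{\lambda\in\Lambda_k}c_\lambda e^{-i\sigma t_\lambda y}H_\lambda(y)\Big\|_{L^2(\R)}=O(\sigma k^{-J/2}).
$$
The series, with the factor $\gamma$ included, converges in $L^2(\R)$.
\end{lemma}

\begin{proof}
Write $h_\lambda=\sigma(t-t_\lambda)$. Suppose first that $h=h_\lambda$ satisfies $|h|\leq\log k$ for some $\lambda\in\Lambda_k$. For large $k$ there is at most one such $\lambda$. Put
$$
\xi=\sqrt k\,(t\omega-2\pi\lambda)=h\omega/\sqrt v-\sqrt k\,\theta_\lambda ,
$$
so that $V(\xi)=h^2+kQ_\lambda\leq2\log^2k$. With $\epsilon=k^{-1/2}$,
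\begin{equation}\label{eq:local}
\hat f_k(t)=c_\lambda e^{-h^2/2}\Big(1-\frac{i\epsilon h}{\sqrt v\,(s-it_\lambda)}\Big)^{-1}\exp\Big(\frac{\log\Phi(\epsilon\xi)}{\epsilon^2}+\frac{V(\xi)}2\Big).
\end{equation}
Hold $h$ and $\xi$ fixed. The product of the last two factors is analytic and uniformly bounded for complex $|\epsilon|\leq c(\log k)^{-3}$, and it equals $1$ at $\epsilon=0$. Its $j$th Taylor coefficient is a polynomial in $(h,\xi)$ of degree at most $3j$, with coefficients bounded uniformly in $\lambda$. Truncate after $j=J$ and substitute the values of $\epsilon$ and $\xi$. This gives a polynomial $P_\lambda(h)$, and the coefficients of $P_\lambda-1$ are $O(k^{-1/2}\log^3k)$. By Cauchy's estimate the truncation error is $O((k^{-1/2}\log^3k)^{J+1})=O(k^{-J/2})$.

We claim that for all real $t$,
\begin{equation}\label{eq:global}
\hat f_k(t)=\sum_{\lambda\in\Lambda_k}c_\lambda e^{-h_\lambda^2/2}P_\lambda(h_\lambda)+O\Big(\frac{k^{-J/2}}{1+|t|}\Big).
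\end{equation}
Note that $|c_\lambda|\leq C(1+|t-t_\lambda|)/(1+|t|)$. So a term with $|h_\lambda|>\log k$ is at most $Ce^{-(\log k)^2/4}e^{-|t-t_\lambda|}/(1+|t|)$ in modulus. As the $t_\lambda$ are separated, the sum of all such terms fits in the error. If one term remains, we have just compared it with $\hat f_k(t)$. If none remains, then \eqref{eq:pyth} shows that $kV(t\omega-2\pi\lambda)>\log^2k$ for every $\lambda\in\Z^{d+1}$. By \eqref{eq:decay}, $\hat f_k(t)$ itself then fits in the error. This proves \eqref{eq:global}.

The same bounds dominate the series by $C/(1+|t|)$, so it converges in $L^2$. Now invert the Fourier transform, using Plancherel's theorem and
$$
\frac1{2\pi}\int(ih)^ne^{-h^2/2-ihy}\,dh=\He_n(y)\gamma(y).
$$
The polynomial $H_\lambda$ is $P_\lambda$ with each $(ih)^n$ replaced by $\He_n(y)$. For $\lambda=0$ this is the construction in Definition~\ref{def:a}. Passing from $f_k$ to $F_k$ multiplies the $L^2$ error by $\sqrt\sigma$.
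\end{proof}

On the window define the real function $u$ by
$$
F_k=\gamma H_0\,(1+u).
$$
Lemma~\ref{lem:waves} and \eqref{eq:J} show that $u=u_1+u_2$ there, where
\begin{equation}\label{eq:u}
u_1(y)=\sum_{\lambda\in\Lambda_k\setminus\{0\}}c_\lambda e^{-i\sigma t_\lambda y}\,\frac{H_\lambda(y)}{H_0(y)},\qquad \|u_2\|_{L^2[-3Y,3Y]}=O(k^{-B}).
\end{equation}
Uniformly in $\lambda$ and on the window, $H_\lambda/H_0=1+o(1)$ and each derivative of $H_\lambda/H_0$ is bounded. This makes the waves nearly orthogonal.

\begin{lemma}\label{lem:orth}
Let $g\geq0$ be smooth and supported in the window, and let $\|g\|_{(n)}=\sum_{j=0}^n\int|g^{(j)}|$. Uniformly in $g$,
$$
\int gu_1=O\big(k^{-B}\|g\|_{(2B)}\big),\qquad \int g|u_1|^2=\mathcal E_k\Big((1+o(1))\int g+O\big(k^{-1}\|g\|_{(2)}\big)\Big).
$$
\end{lemma}

\begin{proof}
In the first integral, integrate each term by parts $2B$ times, and use $|c_\lambda|\leq1$ and $\sum_{\lambda\in\Lambda_k\setminus\{0\}}|t_\lambda|^{-2B}=O(1)$. In the second, expand the square. The diagonal gives $(1+o(1))\mathcal E_k\int g$. After two integrations by parts, the term with $\lambda\neq\lambda'$ is at most
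$$
C\|g\|_{(2)}\,\frac{|c_\lambda|^2+|c_{\lambda'}|^2}{\sigma^2(t_\lambda-t_{\lambda'})^2}
$$
in modulus. Since the frequencies are at least $1$ apart, these terms total $O(k^{-1}\|g\|_{(2)}\mathcal E_k)$.
\end{proof}

To expand $(1+u)^r$ we need $u$ to be small at every point, and not just in mean square. This follows from the monotonicity of the counting function $\mathcal N$.

\begin{lemma}\label{lem:sup}
$\sup_{|y|\leq2Y}|u(y)|\to0$.
\end{lemma}

\begin{proof}
For $|y_0|\leq2Y$ apply Lemma~\ref{lem:orth} to $g(y)=\chi_0(\sigma(y-y_0))$, which has $\int g=O(1/\sigma)$ and $\|g\|_{(2)}=O(\sigma)$. With \eqref{eq:u} and \eqref{eq:energy} this gives, uniformly in $y_0$,
\begin{equation}\label{eq:localL2}
\int_{-1}^1u(y_0+x/\sigma)^2\,dx=O(\mathcal E_k+\sigma k^{-2B})=o(1).
\end{equation}
By \eqref{eq:f}, $e^{s\sigma y}F_k(y)$ is nonnegative and nondecreasing. On the window $(\log(\gamma H_0))'=O(Y)=o(\sigma)$, so for large $k$ the function $e^{2s\sigma y}(1+u(y))$ is nondecreasing there. Thus for $0\leq x\leq1$,
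$$
1+u(y_0+x/\sigma)\geq e^{-2sx}(1+u(y_0)),\qquad 1+u(y_0-x/\sigma)\leq e^{2sx}(1+u(y_0)).
$$
Fix $0<\epsilon<1$. If $|u(y_0)|\geq\epsilon$, one of these inequalities keeps the integrand of \eqref{eq:localL2} above $\epsilon^2/4$ on an interval whose length depends only on $\epsilon$ and $s$. For large $k$ this is impossible.
\end{proof}

\section{Cartesian Powers}\label{sec:5}

The pieces can now be assembled. Recall that $A_k$ is given by \eqref{eq:A}, the $a_j$ by Definition~\ref{def:a}, and $\Theta$ by Definition~\ref{def:theta}.

\begin{theorem}\label{thm:main}
Let $p$ be a positive, nonuniform density on finitely many boxes, and let $\rho>-1$, $\rho\neq0$. As $k\to\infty$ the following hold.
\begin{enumerate}
\item Non-lattice case $(d\geq1)$:
$$
W_\rho(p^{\times k})=A_k\Big(1+\sum_{j=1}^d\frac{a_j}{k^j}+R_k\Big),\qquad R_k\sim\frac{\rho\,b^2}{4\pi^2(1+\rho)}\,\Theta(k).
$$
\item Lattice case $(d=0)$: for every integer $B\geq1$,
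$$
W_\rho(p^{\times k})=C_bA_k\Big(1+\sum_{j=1}^{B-1}\frac{a_j}{k^j}+O(k^{-B})\Big),\qquad C_b=\frac{1-e^{-b}}{b}\Big(\frac{sb}{1-e^{-sb}}\Big)^{r}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
In the non-lattice case take $B=d+1$. By Lemma~\ref{lem:sup} and Taylor's theorem,
$$
\int\chi F_k^r=\int w(1+u)^r=\int w+r\int wu+\Big(\frac{r\rho}2+o(1)\Big)\int wu^2 .
$$
Apply Lemma~\ref{lem:orth} with $g=w$, whose norms are bounded by Lemma~\ref{lem:smooth}. Handle the terms containing $u_2$ by \eqref{eq:u} and the Cauchy--Schwarz inequality. We find
$$
\int wu=O(k^{-B}),\qquad \int wu^2=(I+o(1))\,\mathcal E_k+O(k^{-B}).
$$
Lemma~\ref{lem:walk}, equation \eqref{eq:cut} and Lemma~\ref{lem:smooth} now give
$$
R_k=\Big(\frac{r\rho}2+o(1)\Big)\mathcal E_k+O(k^{-d-1}).
$$
Substitute \eqref{eq:energy}. The last error is $o(\Theta(k))$ by Theorem~\ref{thm:size}(1), and the first part is proved.

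In the lattice case $S_k$ takes its values in a coset $\mathcal L$ of $b\Z$. Let $\phi(t)=\E_qe^{it(\ell-\mu)}$ and $D=sb/(1-e^{-sb})$. For $x\in\mathcal L$, Fourier inversion on the lattice gives
$$
f_k(x)=s\sum_{j\geq0}e^{-sbj}\Pr(S_k=x-jb)=\frac D{2\pi}\int_{-\pi/b}^{\pi/b}K(it)\phi(t)^ke^{-itx}\,dt .
$$
Since $b$ generates the group of differences, $|\phi(t)|\leq e^{-ct^2}$ on this interval. So the range $|\sigma t|>\log k$ contributes less than any power of $1/k$. On the rest, put $h=\sigma t$ and expand in powers of $k^{-1/2}$ as we did in \eqref{eq:local}. Inverting term by term gives $F_k(y)=D\gamma(y)H_0(y)+O(\sigma k^{-J/2})$, uniformly for $y\in\mathcal L/\sigma$. By \eqref{eq:J}, at such points of the window,
$$
F_k(y)=D\gamma(y)H_0(y)\big(1+O(k^{-B})\big).
$$
For $x\in\mathcal L$ and $0\leq x'<b$ we have $f_k(x+x')=e^{-sx'}f_k(x)$. Using \eqref{eq:tail} for the points with $|y|>Y$, we get
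$$
\int F_k^r=\frac{1-e^{-b}}{\sigma}\sum_{y\in\mathcal L/\sigma}F_k(y)^r=C_b\,\frac b\sigma\sum_{y\in\mathcal L/\sigma}w(y)+O(k^{-B}).
$$
The Fourier transform of $w$ is $O(|t|^{-2B})$ by Lemma~\ref{lem:smooth}. Poisson summation therefore gives $\frac b\sigma\sum w(y)=\int w+O(k^{-B})$. Lemmas~\ref{lem:walk} and~\ref{lem:smooth} complete the proof.
\end{proof}

For $\rho=1$ we have $A_k=\|p\|_{1/2}^k/\sqrt{\pi kv}$ and $C_b=\frac b4\coth\frac b4$. The variance appearing in \cite{BW} is $2v$, so the leading terms are those of \cite[Theorem 9]{BW}.

\section{How Far Does The Expansion Go?}\label{sec:6}

In the non-lattice case $R_k$ eventually has the sign of $\rho$, and $|R_k|\geq ck^{-d}$. One might hope to absorb it by changing the coefficients, or by allowing fractional powers and logarithms. This cannot be done.

\begin{corollary}\label{cor:none}
If $d\geq1$, no finite real linear combination of functions $k^{-\beta}(\log k)^\eta$, with $\beta$ and $\eta$ real, approximates $W_\rho(p^{\times k})/A_k$ to within $o(k^{-d})$. In particular this ratio has a complete asymptotic expansion in powers of $1/k$ if and only if $d=0$.
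\end{corollary}

\begin{proof}
Otherwise $R_k$ would equal such a combination plus $o(k^{-d})$. Since $|R_k|\geq ck^{-d}$, it would be asymptotic to the dominant term of the combination. This contradicts Theorem~\ref{thm:size}(3).
\end{proof}

When $\alpha$ is very well approximable, $R_k$ can exceed some or all of the terms $a_jk^{-j}$. The next result says exactly how much accuracy survives.

\begin{corollary}\label{cor:rate}
Let $d\geq1$ and $0<\beta\leq d$. Then
$$
\frac{W_\rho(p^{\times k})}{A_k}=1+\sum_{1\leq j<\beta}\frac{a_j}{k^j}+O(k^{-\beta})
$$
if and only if $\inf_{n\geq1}n^{1/\beta}\dist{n\alpha}>0$. Thus $\beta=d$ is attained exactly when $\alpha$ is badly approximable. If the probabilities are algebraic numbers, some $\beta>0$ is attained.
\end{corollary}

\begin{proof}
The displayed estimate says that $R_k=O(k^{-\beta})$, so Theorem~\ref{thm:size}(2) applies. If the probabilities are algebraic then so are $e^b$ and $e^{b\alpha_1}$. Baker's theorem \cite[Theorem 3.1]{Baker} bounds the nonzero number $|nb\alpha_1-mb|$ below by $\max(2,|m|,|n|)^{-C}$. Hence $\dist{n\alpha}\geq cn^{-C}$.
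\end{proof}

For example, let $p=(\frac12,\frac13,\frac16)$, so that $d=1$ and we may take $b=\log2$ and $\alpha=\log_23$. The relative error in the formula of Buck and Wiedemann is then $O(k^{-\beta})$ for some $\beta>0$. Multiplied by $k$ it has no finite limit, and it stays bounded if and only if the continued fraction of $\log_23$ has bounded partial quotients.

Without an arithmetic hypothesis there is no rate at all.

\begin{corollary}\label{cor:slow}
Let $N\geq3$ and $0<\epsilon_k\to0$. There is a non-lattice $p$ on $N$ boxes such that $|W_\rho(p^{\times k})/A_k-1|>\epsilon_k$ for infinitely many $k$.
\end{corollary}

\begin{proof}
The nonconstant function $De^{-sx}$ has average $1$ on $[0,b]$, and $C_b$ is the average of its $r$th power. So $C_b\neq1$ by Jensen's inequality. Among the positive nonuniform densities, those with $d=0$ are dense, and the ratio is continuous in $p$ for each $k$. Hence, for each $k_0$, the set where the inequality holds for some $k\geq k_0$ is open and dense. The densities with $d=0$ lie on countably many lines in the coordinates $\ell(j)-\ell(1)$, so Baire's theorem supplies a non-lattice $p$ in all of these sets.
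\end{proof}

For a typical density, on the other hand, the remainder is almost as small as Theorem~\ref{thm:size}(1) allows. Theorems~\ref{thm:random} and~\ref{thm:main} together give the following.

\begin{corollary}\label{cor:typical}
Let $N\geq3$. For almost every $p$ on $N$ boxes, $R_k=O(k^{2-N}(\log k)^\eta)$ holds exactly when $\eta>2$. If $p$ is random with an absolutely continuous law, and the basis is chosen as in Theorem~\ref{thm:random}, then
$$
\frac{4\pi^2(1+\rho)\det Q}{\rho\,b^2}\;k^{N-2}R_k
$$
converges in distribution to $X_{N-2}$.
\end{corollary}

The limit depends only on the number of boxes. It is the same for every moment considered and for every absolutely continuous law of $p$.

\end{document}
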